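# Tracking Performance Limitation under Arbitrary Causal Coding over Bandwidth-Limited Colored Gaussian Channels: A Wideband Group-Delay Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the transmit power needed to control a linear system over a bandwidth-limited channel with additive colored Gaussian noise and noiseless feedback. The encoder and decoder may be arbitrary causal maps. The encoder observes a Gauss–Markov state driven by full-rank noise, and the gain-to-noise ratio of the channel has a single peak frequency. The least power for a prescribed quadratic performance is determined to first order in the inverse bandwidth. When the peak is at zero frequency, the result covers multivariable systems with sufficiently many identical subchannels. When it is elsewhere, the result covers a scalar state and one subchannel. The excess over the white-channel power is governed by the group delay at the peak, with an additional phase term in the second case. For a Brownian reference, this gives a two-term low-power formula for the best tracking performance in terms of the channel's delay, nonminimum phase zeros and gain at all frequencies. Examples illustrate the results.

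## I. Introduction

A performance limitation is most informative when no change of controller can remove it. Without a network, the best tracking performance is fixed by the nonminimum phase (NMP) zeros of the plant and, when control energy is weighted, by its gain at all frequencies [2], [3]. With a Gaussian channel in the loop, the signal-to-noise ratio needed for linear stabilization was found in [4], [5].

Guan, Chen, Feng and Li [1] asked how limited bandwidth and additive colored Gaussian noise (ACGN) affect the tracking of a Brownian reference. Their formulas contain the NMP zeros of the channel, a logarithmic gain integral, and a surplus of power beyond that needed for stabilization. This work and the related studies [6]–[8] optimize over linear time-invariant structures. A transmitter, however, can modulate, quantize or signal in bursts. It is therefore not clear which channel effects are true limitations.

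For a white channel, optimal causal coding of a scalar source is classical [9], and the trade-off between information rate and error for vector sources is a convex program [10]. For colored channels, much is known about feedback capacity [11]–[13]. Capacity gives a lower bound on the tracking error, but it ignores when information arrives. As shown below, that bound can miss half of the loss caused by the channel dynamics.

This paper determines that loss over all causal codes in the wideband regime, in the spirit of Verdú's analysis of capacity [14]. Let $F$ be the channel filter, $\gamma H$ the noise filter, and $G=F/(\gamma H)$. Suppose that $|G(j\omega)|$ has a single peak frequency $\omega_0\ge0$ and that noiseless feedback is available. For a Brownian reference with intensities $\sigma_i^2$, the best performance at power $\mathcal P\to0$ is

$$J^*=J_0+\frac{(\sum_i\sigma_i)^2}{\mathcal P\,\|G\|_\infty^2}+(2\tau+\beta)\sum_i\sigma_i^2+o(1).\tag{1}$$

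This holds for $\omega_0=0$ with at least one subchannel per reference, and for $\omega_0>0$ with one reference and one subchannel. Here $J_0$ is the network-free optimum, $\beta$ is a phase term that vanishes for $\omega_0=0$, and $\tau$ is the group delay at the peak. For a rational channel with transport delay $T_d$ and NMP zeros $z_i$,

$$\tau=T_d+\sum_i\frac{2\operatorname{Re}z_i}{|z_i-j\omega_0|^2}+\frac1\pi\int_{-\infty}^{\infty}\log\left|\frac{G(j\omega_0)}{G(j\omega)}\right|\frac{d\omega}{(\omega-\omega_0)^2}.\tag{2}$$

The underlying theorem also covers regulation of unstable plants. To our knowledge, no matching converse at this order was known for general channels. The converse uses entropy and time reversal, as in Föllmer's work [15], to show that a nearly optimal code is nearly linear in the estimation error. It then bounds the loss with the boundary reproducing kernel of de Branges–Rovnyak theory [16], which retains the phase of the channel.

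Section II gives the model and four lemmas. Section III proves the limitations, Section IV evaluates examples, and Section V concludes.

## II. Preliminaries

The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $C$ denotes constants independent of the bandwidth. Let $V=(B,W)$ be a standard Brownian motion in $\mathbb R^{n+m}$ for a filtration $\mathcal F_t$. The source is

$$dx_t=Ax_t\,dt+U\,dB_t,\qquad x_0=0,\qquad \Sigma:=UU^T\succ0 .$$

There are $m$ identical subchannels. Each filters its input by $F(\varepsilon s)$ and adds white noise filtered by $\gamma H(\varepsilon s)$, where $H$ is stable and minimum phase. Thus $1/\varepsilon$ is the bandwidth scale. After whitening, the receiver observes

$$dY_t=v_t\,dt+dW_t,\qquad v_t=\int u_{t-\varepsilon\theta}\,g(d\theta),$$

where $u_t=0$ for $t<0$ and $G(s)=\int e^{-s\theta}g(d\theta)$. Power is rescaled so that $\|G\|_\infty=1$.

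**Assumption 1.** The real signed measure $g$ on $[0,\infty)$ satisfies $\int(1+\theta)|g|(d\theta)<\infty$. For some $\omega_0\ge0$ we have $G(j\omega_0)=e^{j\vartheta}$, and $\sup|G(j\omega)|<1$ outside every neighborhood of $\{\pm\omega_0\}$.

This allows any order, NMP zeros and delays.

A *code* is any $\mathcal F_t$-progressive input $u$ with finite expected energy on bounded intervals. This includes randomized nonlinear encoders that observe $x$ and $Y$ causally. Its power is $\limsup_T T^{-1}\int_0^TE|u_t|^2dt$. Let $\mathcal Y_t$ be the filtration of $Y$, and put

$$\hat x_t=E[x_t|\mathcal Y_t],\quad \tilde x_t=x_t-\hat x_t,\quad D_t=E[\tilde x_t\tilde x_t^T|\mathcal Y_t],$$

$$\tilde v_t=v_t-E[v_t|\mathcal Y_t],\qquad \mu_t=E[\tilde v_t|x_t,\mathcal Y_t].$$

Jointly measurable versions are used throughout.

Fix $d>0$ and $\Theta\succeq0$ with $(A,\Theta)$ detectable. A code is *admissible* if

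$$\sup_tE|\tilde x_t|^2<\infty,\qquad \limsup_{T\to\infty}\frac1T\int_0^TE\,\tilde x_t^T\Theta\tilde x_t\,dt\le d .$$

Let $\mathcal P^*_\varepsilon(d)$ be the infimum of the powers of admissible codes.

Define $\tau=-G'(j\omega_0)/G(j\omega_0)$. If $\omega_0=0$, set $\kappa=\tau$ and $\beta=0$. Otherwise set

$$\kappa=-\frac{e^{-j\vartheta}\sin\vartheta}{\omega_0},\qquad \beta=\frac{\operatorname{Re}\kappa}2=-\frac{\sin2\vartheta}{4\omega_0}.$$

For complex matrices $\alpha,\alpha'$ of equal size, always taken real when $\omega_0=0$, define

$$\Gamma(\alpha,\alpha')=\tfrac12\operatorname{Re}\big[\tau\operatorname{tr}\alpha'^H\alpha+\kappa\operatorname{tr}\alpha'^T\alpha\big].$$

Finally, let

$$k(\theta)=e^{-j\vartheta}\int_{(\theta,\infty)}e^{j\omega_0(\theta-\theta')}g(d\theta').$$

Since $|k(\theta)|\le|g|((\theta,\infty))$, the function $k$ is bounded, integrable and $o(1/\theta)$.

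**Lemma 1.** *The number $\tau$ is real and positive, and $\tau>|\kappa|$ if $\omega_0>0$. Moreover,*

$$\Gamma(\alpha,\alpha')=\int_0^\infty\operatorname{tr}\big[\operatorname{Re}(\alpha'e^{j\omega_0\theta})^T\operatorname{Re}(\alpha k(\theta))\big]d\theta.\tag{3}$$

*If $G$ is a rational function times $e^{-T_ds}$, then (2) holds.*

*Proof.* Stationarity of $|G(j\omega)|$ at $\omega_0$ makes $\tau$ real. Fubini's theorem gives $\int e^{-j\omega_0\theta}k\,d\theta=\tau$ and $\int e^{j\omega_0\theta}k\,d\theta=\kappa$, which proves (3).

Let $\mathcal T$ be convolution with $g$ on $L^2(0,\infty)$, a contraction. For $\lambda>0$, the function $e_\lambda(\theta)=e^{(-\lambda+j\omega_0)\theta}$ satisfies $\mathcal T^*e_\lambda=G_\lambda e_\lambda$, where

$$G_\lambda=G(\lambda-j\omega_0)=e^{-j\vartheta}(1-\tau\lambda+o(\lambda)).$$

The Laplace transform of $k$ is $\hat k=(1-e^{-j\vartheta}G)/(s-j\omega_0)$. That of $(I-\mathcal T\mathcal T^*)e_\lambda$ is

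$$\hat k\,\frac{s-j\omega_0}{s+\lambda-j\omega_0}+\frac{(e^{-j\vartheta}-G_\lambda)G}{s+\lambda-j\omega_0}.$$

As $\lambda\to0$, the first term tends to $\hat k$ in $H_2$ and the second has norm $O(\sqrt\lambda)$. For $a_\lambda=\operatorname{Re}(\alpha e_\lambda)$, direct integration gives

$$\|a_\lambda\|_2^2-\|\mathcal T^*a_\lambda\|_2^2=|\alpha|^2\frac{1-|G_\lambda|^2}{4\lambda}+\operatorname{Re}\frac{(1-G_\lambda^2)\operatorname{tr}\alpha^T\alpha}{4(\lambda-j\omega_0)}.$$

Hence, uniformly for bounded $\alpha$,

$$(I-\mathcal T\mathcal T^*)a_\lambda\to\operatorname{Re}(\alpha k)\ \text{ in }L^2,\qquad \|a_\lambda\|_2^2-\|\mathcal T^*a_\lambda\|_2^2\to\Gamma(\alpha,\alpha).\tag{4}$$

Because $0\preceq I-\mathcal T\mathcal T^*\preceq I$, it follows that $\Gamma(\alpha,\alpha)\ge\|\operatorname{Re}(\alpha k)\|_2^2$.

Suppose $\operatorname{Re}(\alpha k)=0$ for a scalar $\alpha\neq0$. Taking transforms shows that $G$ is constant if $\omega_0=0$. If $\omega_0>0$, it shows that $G$ is real rational of degree at most one, so $|G(j\omega)|$ is monotone for $\omega\ge0$. Both contradict Assumption 1. Thus $\Gamma$ is positive definite, which gives the stated inequalities.

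For (2), factor $G$ into its delay, Blaschke and outer parts. Apply Poisson's formula to the outer part, and let $\lambda\downarrow0$ in $-\lambda^{-1}\log|G(\lambda+j\omega_0)|$. ∎

For a horizon $T$, write

$$\langle f\rangle=\frac1T\int_1^{T+1}Ef_t\,dt,\qquad \|f\|^2=\frac1T\int E|f_t|^2dt .$$

The map $\mathbf G:u\mapsto v$ is a contraction on progressive processes of finite norm. Its adjoint is $(\mathbf G^*f)_t=E[\int f_{t+\varepsilon\theta}\,g(d\theta)|\mathcal F_t]$. Therefore

$$\mathcal E(f):=\|f\|^2-\|\mathbf G^*f\|^2$$

is a nonnegative quadratic form.

**Lemma 2.** *Let $f$ and $\alpha$ be progressive and vanish outside $[1,T+1]$. Suppose that $\|f\|<\infty$ and that $\alpha$ is bounded, of size $m\times(n+m)$. Then*

$$\mathcal E(f)\ge2\langle f^T\Xi\rangle-\varepsilon\langle\Gamma(\alpha,\alpha)\rangle,\qquad \Xi_t=\int_0^t\operatorname{Re}\Big(\alpha_r\,k\big(\tfrac{t-r}{\varepsilon}\big)\Big)dV_r .$$

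*Proof.* Put $f^\lambda_t=\int_0^t\operatorname{Re}(\alpha_re_\lambda((t-r)/\varepsilon))\,dV_r$. For each $r$, the operators $\mathbf G$ and $\mathbf G^*$ act on this kernel as $\mathcal T$ and $\mathcal T^*$. By (4) and the Itô isometry, $(I-\mathbf G\mathbf G^*)f^\lambda\to\Xi$ and $\mathcal E(f^\lambda)\to\varepsilon\langle\Gamma(\alpha,\alpha)\rangle$. Now expand $\mathcal E(f-f^\lambda)\ge0$. ∎

Define

$$\Phi(D)=2\operatorname{tr}A+\operatorname{tr}\Sigma D^{-1},\qquad M(D)=AD+DA^T+\Sigma .$$

**Lemma 3.** *For an admissible code, the conditional differential entropy $h_t=h(x_t|\mathcal Y_t)$ is bounded above and locally bounded on $(0,\infty)$, and*

$$\langle\Phi(D_t)\rangle\le\langle|\mu|^2\rangle+2(h_{T+1}-h_1)/T.\tag{5}$$

*For $0<\delta<t$, the path $r\mapsto E[B_r|x_t,\mathcal Y_t]$ is absolutely continuous on $[t-\delta,t]$. Its derivative $b_t(r)$ satisfies*

$$E\int_{t-\delta}^t|b_t(r)|^2dr\le2(h_t-h_{t-\delta})-2\delta\operatorname{tr}A+\int_{t-\delta}^tE|\tilde v_r|^2dr.\tag{6}$$

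*Proof.* We use the information formula of [17], [18, Ch. 16]: for any function $\xi$ of the path of $B$,

$$I(\xi;\mathcal Y_t|\mathcal Y_{t-\delta})=\tfrac12\int_{t-\delta}^tE\big|E[\tilde v_r|\xi,\mathcal Y_r]\big|^2dr.\tag{7}$$

It shows that $h_t=h(x_t)-I(x_t;\mathcal Y_t)$ is locally bounded. The Gaussian maximum-entropy bound shows that $h_t$ is bounded above.

Let $B^\delta$ be the path of increments of $B$ on $[t-\delta,t]$. It is independent of $\mathcal F_{t-\delta}$, so

$$I(B^\delta;x_t|\mathcal Y_{t-\delta})=h_t-h_{t-\delta}-\delta\operatorname{tr}A+I(x_t;\mathcal Y_t|\mathcal Y_{t-\delta}).\tag{8}$$

For $r<t$, the state $x_t$ is a function of $x_r$ and noise independent of $\mathcal F_r$. By (7), the last term of (8) is therefore at most $\frac12\int_{t-\delta}^tE|\mu_r|^2dr$.

For a Gaussian input, Gaussian additive noise minimizes mutual information at a given noise covariance [19]. With $\Sigma_\delta=\int_0^\delta e^{Ar}\Sigma e^{A^Tr}dr$, the left side of (8) is thus at least

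$$\tfrac12E\log\det\big(I+\Sigma_\delta(e^{A\delta}D_{t-\delta}e^{A^T\delta})^{-1}\big).$$

Consequently $2h_t-2t\operatorname{tr}A+\int_0^tE|\mu|^2$ is nondecreasing. By Fatou's lemma, its lower right derivative is at least $E\operatorname{tr}\Sigma D_t^{-1}$. Integration gives (5).

Adding $I(B^\delta;\mathcal Y_t|x_t,\mathcal Y_{t-\delta})$ to (8) and using (7) bounds $2I(B^\delta;x_t,\mathcal Y_t)$ by the right side of (6). The mean of a path law has squared Cameron–Martin norm at most twice the law's relative entropy to Wiener measure. This is the variational formula for relative entropy applied to linear functionals. Applying it to the conditional law of $B^\delta$ proves (6). ∎

The next program is the information–error trade-off of [10], with a weight $\Theta$.

**Lemma 4.** *The set $\mathcal D=\{D\succeq0: M(D)\succeq0,\ \operatorname{tr}\Theta D\le d\}$ is compact, and $\Phi$ has a unique minimizer on it, which is positive definite.*

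*Proof.* Detectability gives $X\succ0$ and $c>0$ with $A^TX+XA-c\Theta\preceq-I$. On $\mathcal D$,

$$0\le\operatorname{tr}XM(D)\le cd-\operatorname{tr}D+\operatorname{tr}X\Sigma,$$

so $\mathcal D$ is compact. It is convex and contains small multiples of $I$. Finally, $\Phi$ is strictly convex and tends to infinity at singular matrices. ∎

## III. Tracking Performance Limitations

From now on, $D$ is the minimizer in Lemma 4, $M=M(D)$, and $\mathcal P_0=\Phi(D)=\operatorname{tr}D^{-1}M$.

**Theorem 1.** *Let Assumption 1 hold, let $\Sigma\succ0$, and let $(A,\Theta)$ be detectable. Suppose that either*

*(i) $\omega_0=0$ and $m\ge\operatorname{rank}M$, or*

*(ii) $\omega_0>0$ and $n=m=1$.*

*Then, as $\varepsilon\to0$,*

$$\mathcal P_\varepsilon^*(d)=\mathcal P_0+\varepsilon\Lambda+o(\varepsilon),$$

$$\Lambda=\tau\operatorname{tr}\big(D^{-1}MD^{-1}\Sigma\big)+(\tau+\beta)\operatorname{tr}\big((D^{-1}M)^2\big).\tag{9}$$

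*Linear codes attain this expansion. They are time-invariant in case (i) and periodic in case (ii). If $\omega_0=0$, the lower bound holds for every fixed $m$.*

*Proof.* If $M=0$, then $A$ is Hurwitz and $u=0$ is admissible, so assume $M\ne0$. Change state coordinates so that $D=I$. Then $M=A+A^T+\Sigma$ and $\mathcal P_0=\operatorname{tr}M$. Steps 1–6 prove the lower bound, and Step 7 proves the upper bound.

Take a sequence $\varepsilon\to0$ and admissible codes with powers $\mathcal P_\varepsilon\le\mathcal P_0+C\varepsilon$. Set $\mu,\tilde v,\tilde x$ to zero outside $[1,T+1]$, and set $u$ to zero after $T+1$.

For a fixed code, each end effect below is $O(1/T)$, or $O(\delta/T)$ uniformly for windows of length $\delta\le\frac12$. Choose $T=T(\varepsilon)\ge1/\varepsilon$ so large that these effects are at most $\varepsilon^2$ and $\delta\varepsilon^2$, respectively. Also require that the power and distortion averages exceed their upper limits by at most $\varepsilon^2$.

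Probability and uniform integrability refer to $\langle\cdot\rangle$, that is, to a uniformly random time. We write $f\approx f'$ for $\langle|f-f'|^2\rangle\to0$.

*Step 1: Reduction to $\mathcal E(\mu)$.* Since $\langle\mu^T\mathbf Gu\rangle=\|\mu\|^2$, expanding $\|u-\mathbf G^*\mu\|^2\ge0$ gives

$$\|u\|^2\ge\|\mu\|^2+\mathcal E(\mu).$$

The process $N_t=\hat x_t-\int_0^tA\hat x_r\,dr$ is a square-integrable $\mathcal Y_t$-martingale. Put $\bar D=\langle D_t\rangle$. Subtracting the covariance equations of $x$ and $\hat x$ gives

$$M(\bar D)=T^{-1}\operatorname{Cov}(N_{T+1}-N_1)+O(\varepsilon^2).$$

As $\Sigma\succ0$, it follows that $(1-C\varepsilon^2)\bar D\in\mathcal D$. Jensen's inequality and (5) now give

$$\mathcal P_0-O(\varepsilon^2)\le\Phi(\bar D)\le\langle\Phi(D_t)\rangle\le\|\mu\|^2+\varepsilon^2\le\mathcal P_\varepsilon-\mathcal E(\mu)+2\varepsilon^2.\tag{10}$$

It therefore suffices to show that $\liminf\mathcal E(\mu)/\varepsilon\ge\Lambda$.

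The chain (10) also has the following consequences.

- $\mathcal E(\mu)=O(\varepsilon)$ and $\|\mu\|^2\to\operatorname{tr}M$.
- $\bar D\to I$, by Lemma 4. The Jensen gap vanishes, so strict convexity gives $D_t\to I$ in probability.
- $\tilde v\approx\mu$, because $\|\tilde v-\mu\|^2=\|\tilde v\|^2-\|\mu\|^2\le\|u\|^2-\|\mu\|^2$.

Furthermore,

$$\tilde x_t-\tilde x_{t-\delta}=\int_{t-\delta}^tA\tilde x_r\,dr+U(B_t-B_{t-\delta})-(N_t-N_{t-\delta}),\tag{11}$$

and $\langle|N_t-N_{t-\delta}|^2\rangle\le C\delta$. Hence $\tilde x_{t+\varepsilon\theta}\approx\tilde x_t$ for each fixed $\theta$.

*Step 2: The backward drift of the source noise.* We claim that, uniformly for $\delta\le\frac12$,

$$\Big\langle\int_{t-\delta}^t|b_t(r)-U^T\tilde x_t|^2dr\Big\rangle\le\delta\big(o(1)+C\sqrt\delta\big).\tag{12}$$

By (6), $\langle\int|b_t|^2dr\rangle\le\delta(\operatorname{tr}\Sigma+o(1))$. Also $\langle|U^T\tilde x|^2\rangle\to\operatorname{tr}\Sigma$. The cross term is $\langle\tilde x_t^TU(B_t-B_{t-\delta})\rangle$, which we evaluate from (11).

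The term $\tilde x_{t-\delta}$ contributes zero, the Brownian term contributes $\delta\operatorname{tr}\Sigma$, and the drift contributes $O(\delta^{3/2})$. The increment of $N$ is $\mathcal Y_t$-measurable, so against it $B_t-B_{t-\delta}$ may be replaced by $\int b_t\,dr$, whose root mean square is $O(\delta)$. That contribution is also $O(\delta^{3/2})$. Expanding the square proves (12).

*Step 3: A test inequality.* Let $\nu$ be the spectral measure of $\mu$, with frequency multiplied by $\varepsilon$ and total mass $\|\mu\|^2$. Removing the conditional expectation from $\mathbf G^*$ can only increase the norm, so

$$\int(1-|G(j\omega)|^2)\,\nu(d\omega)\le\mathcal E(\mu)\to0 .$$

Thus $\nu$ concentrates at $\pm\omega_0$.

Put $\mu^+=\mu$ if $\omega_0=0$. Otherwise put $\mu^+_t=\mu_t+j\mu_{t-\varepsilon\theta_0}$, where $\theta_0=\pi/(2\omega_0)$. For each fixed $\theta$,

$$\mu^+_{t+\varepsilon\theta}\approx e^{j\omega_0\theta}\mu_t^+,\tag{13}$$

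because the difference is obtained from $\mu$ by a bounded continuous Fourier multiplier that vanishes at $\pm\omega_0$.

Let $\zeta$ be the column vector with blocks $U^T\tilde x$ and $-\mu$. We claim that every $\mathcal Y_t$-progressive $\alpha$ on $[1,T+1]$, bounded uniformly in $\varepsilon$, satisfies

$$\mathcal E(\mu)/\varepsilon\ge2\langle\Gamma(\alpha,\mu^+\zeta^T)\rangle-\langle\Gamma(\alpha,\alpha)\rangle-o(1).\tag{14}$$

To prove this, we evaluate $\langle\mu^T\Xi\rangle$ in Lemma 2.

In the $W$ part, write $dW=d\bar W-\tilde v\,dt$, where $\bar W$ is the innovation process. The integral against $d\bar W$ is $\mathcal Y_t$-measurable and hence orthogonal to $\mu_t$.

In the $B$ part, the range $r<t-\frac12$ has mean square at most $C\varepsilon\int_{1/(2\varepsilon)}^\infty|k|^2=o(\varepsilon^2)$. On the remaining range, both $\mu_t$ and the integrand are measurable with respect to $(x_t,\mathcal Y_t)$. We may therefore replace $dB_r$ by $b_t(r)dr$ inside the expectation. This is immediate for simple integrands and extends by bounded approximation.

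Now use $|k(\theta)|\le|g|((\theta,\infty))$ and (12). With $\delta_\theta=\min(\varepsilon\theta,\frac12)$, replacing $b_t(r)$ by $U^T\tilde x_t$ causes an error of at most

$$C\int\delta_\theta\big(o(1)+\sqrt{\delta_\theta}\big)^{1/2}|g|(d\theta)=o(\varepsilon).$$

Substituting $t=r+\varepsilon\theta$, we obtain

$$\frac{\langle\mu^T\Xi\rangle}{\varepsilon}=\int_0^\infty\Big\langle\mu_{r+\varepsilon\theta}^T\operatorname{Re}(\alpha_rk(\theta))\begin{bmatrix}U^T\tilde x_{r+\varepsilon\theta}\\-\tilde v_r\end{bmatrix}\Big\rangle d\theta+o(1).$$

By Step 1, the column vector may be replaced by $\zeta_r$. By (13), $\mu_{r+\varepsilon\theta}$ may be replaced by $\operatorname{Re}(e^{j\omega_0\theta}\mu^+_r)$. Dominated convergence applies since $k$ is integrable. Equation (3) then gives (14).

*Step 4: Rare events carry negligible power and error.* Put $q_t=E[|\mu_t|^2|\mathcal Y_t]$. By Lemma 1, there is a scalar $a$ with $\tau a+\bar\kappa\bar a=2$. Choose

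$$\alpha=-R\,\mathbf 1_{\{q>R^2\}}[\,0\ \ aI_m\,].$$

Then $\Gamma(\alpha,\mu^+\zeta^T)=R\mathbf 1_{\{q>R^2\}}|\mu|^2$, and Markov's inequality gives $\langle\Gamma(\alpha,\alpha)\rangle\le C$. By (14), $\limsup\langle q\mathbf 1_{\{q>R^2\}}\rangle\le C/R$. Hence $q$ is uniformly integrable.

Next let $x^\circ_t=x_t-e^{A\varepsilon}\hat x_{t-\varepsilon}$. This vector is $(x_t,\mathcal Y_t)$-measurable, and $x^\circ\approx\tilde x$. By (12),

$$\varepsilon^{-1}U^{-T}E[B_t-B_{t-\varepsilon}|x_t,\mathcal Y_t]\approx x_t^\circ .$$

Given $\mathcal F_{t-\varepsilon}$, the vectors $x_t^\circ$ and $U^{-T}(B_t-B_{t-\varepsilon})$ are jointly Gaussian with cross-covariance $\varepsilon I+O(\varepsilon^2)$. Let $\phi_R$ denote clipping to $[-R,R]$. Gaussian integration by parts gives, for each coordinate $i$,

$$\langle x_i^\circ\,\phi_R(x_i^\circ)\rangle=\operatorname{Prob}(|x_i^\circ|<R)+o(1).$$

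Since $\langle(x_i^\circ)^2\rangle\to1$, it follows that

$$\limsup\big\langle|x_i^\circ|(|x_i^\circ|-R)_+\big\rangle\le R^{-2},\qquad\limsup\operatorname{Prob}(|x_i^\circ|<R)\le R.\tag{15}$$

In particular, $|\tilde x|^2$ is uniformly integrable, and so $\langle|D_t-I|\rangle\to0$.

*Step 5: The code is nearly linear in the error.* Let $\mathcal A=\{|D_t-I|\le\frac12\}$ and

$$K_t=\mathbf 1_{\mathcal A}\,E[\tilde x_t\mu_t^T|\mathcal Y_t].$$

Then $|K|^2\le2q$, so $|K|^2$ is uniformly integrable. We claim that

$$\langle KK^T\rangle\to M,\qquad\mu\approx K^T\tilde x.\tag{16}$$

Fix $\xi\in\mathbb R^n$ and $a>0$, and let $\varphi(x)=e^{ja\xi^Tx}$. The filtering equation [18, Thm. 8.1] reads

$$dE[\varphi|\mathcal Y_t]=E\big[(ja\xi^TAx_t-\tfrac12a^2\xi^T\Sigma\xi)\varphi\,\big|\,\mathcal Y_t\big]dt+E[\varphi\mu_t^T|\mathcal Y_t]\,d\bar W_t .$$

Apply Itô's formula to the squared modulus, which is at most one. Put $w_a=(e^{ja\xi^T\tilde x}-1)/(ja)$, and let $\Delta$ be the difference of two copies of $\tilde x_t$ that are independent given $\mathcal Y_t$. The result is

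$$\big\langle|E[w_a\mu|\mathcal Y_t]|^2\big\rangle=\Big\langle\xi^T\Sigma\xi\cos(a\xi^T\Delta)+\xi^TA\Delta\,\frac{\sin(a\xi^T\Delta)}a\Big\rangle+O\Big(\frac1{a^2T}\Big).$$

Let $\varepsilon\to0$ and then $a\to0$. By uniform integrability of $|\tilde x|^2$, the right side tends to $\xi^T\Sigma\xi+2\xi^TA\xi=\xi^TM\xi$.

On the left, the integrand is at most $4q/a^2$, so the complement of $\mathcal A$ contributes nothing as $\varepsilon\to0$. On $\mathcal A$,

$$|E[w_a\mu|\mathcal Y_t]-K^T\xi|^2\le q\,E[|w_a-\xi^T\tilde x|^2|\mathcal Y_t].$$

The last factor is at most $6|\xi|^2$ there, and its mean tends to zero with $a$, uniformly in $\varepsilon$. Since $q$ is uniformly integrable, the mean of the product tends to zero. This proves the first part of (16). The second follows from

$$\|\mu-K^T\tilde x\|^2=\|\mu\|^2-2\langle|K|^2\rangle+\langle\operatorname{tr}K^TD_tK\rangle\to0 .$$

*Step 6: Evaluation of the loss.* Put $Z=K$ if $\omega_0=0$, and $Z_t=K_t+jK_{t-\varepsilon\theta_0}$ otherwise. Define

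$$\alpha^\circ(Z)=Z^T[\,U\ \ -\operatorname{Re}Z\,].$$

Use (14) with $\alpha=\chi(Z)\alpha^\circ(Z)$, where $0\le\chi\le1$ is continuous and compactly supported. By (16), where $\chi\ne0$ we may replace $E[\mu^+\zeta^T|\mathcal Y_t]$ by $Z^TD_t[\,U\ \ -K\,]$, and then by $\alpha^\circ$, with vanishing $L^1$ error. Hence

$$\mathcal E(\mu)/\varepsilon\ge\big\langle(2\chi-\chi^2)\Gamma(\alpha^\circ,\alpha^\circ)\big\rangle-o(1).$$

Pass to a subsequence that attains the lower limit and on which $Z$ converges in law, and then let $\chi\uparrow1$. For the limit law,

$$\liminf\mathcal E(\mu)/\varepsilon\ge E\,\Gamma(\alpha^\circ,\alpha^\circ),\qquad E[\operatorname{Re}Z\,\operatorname{Re}Z^T]=M .$$

If $\omega_0=0$, Jensen's inequality gives

$$E\,\Gamma(\alpha^\circ,\alpha^\circ)=\tau E\big[\operatorname{tr}\Sigma ZZ^T+|ZZ^T|^2\big]\ge\tau\operatorname{tr}(\Sigma M+M^2)=\Lambda .$$

In case (ii), (13) and (16) give $(Z_{t+\varepsilon\theta}-e^{j\omega_0\theta}Z_t)\tilde x_t\to0$ in probability. The second bound in (15) lets us cancel $\tilde x_t$. The limit law of $Z$ is therefore invariant under rotations, and $E|Z|^2=2M$. Averaging over the phase and using $\tau+\beta>0$,

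$$E\,\Gamma(\alpha^\circ,\alpha^\circ)=\frac\tau2\,\Sigma\,E|Z|^2+\frac{\tau+\beta}4E|Z|^4\ge\tau\Sigma M+(\tau+\beta)M^2=\Lambda .$$

This completes the lower bound.

*Step 7: A matching code.* Now let $K$ be a constant $n\times m$ matrix with $KK^T=M$. The matrix $A_c=A-M$ is Hurwitz, because $A_c+A_c^T=-\Sigma-M$. Let $D_1\succeq0$ solve $A_cD_1+D_1A_c^T+M=0$, and put $L=\frac12I-D_1$. Then

$$AD_1+D_1A^T=-LM-ML .$$

We have $\operatorname{tr}\Theta D_1>0$. Otherwise, the identity $M(I+aD_1)=(I-aL)M(I-aL)+O(a^2)$ would put $(1-Ca^2)(I+aD_1)$ in $\mathcal D$ for small $a>0$. That matrix has a smaller value of $\Phi$, which is impossible.

Fix $\eta>0$ and define

$$D'=I-\varepsilon\tau M-\varepsilon\eta D_1,\qquad K'=(I+\varepsilon\eta L-\varepsilon\tau A)K,\qquad Q=K'^TD'^{-1}.$$

Then $M':=K'K'^T=M(D')+O(\varepsilon^2)$.

In case (i), put $c=1$ and $\tilde c=G(0)$. In case (ii), put $c(t)=\sqrt2\cos(\omega_0t/\varepsilon)$ and $\tilde c(t)=\sqrt2\cos(\omega_0t/\varepsilon-\vartheta)$. In both cases,

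$$\int\tilde c(t-\varepsilon\theta)g(d\theta)=c(t),\qquad\int\theta\,\tilde c(t-\varepsilon\theta)g(d\theta)=\tau c(t).\tag{17}$$

The code is

$$u_t=\tilde c(t)Q(x_t-\check x_t),\qquad d\check x_t=A\check x_t\,dt+c(t)K'\,dY_t,\qquad\check x_0=0.\tag{18}$$

Extend $w=x-\check x$ by zero to negative times. With $A_t=A-c^2K'Q$,

$$dw=(A_tw-cK'f)\,dt+U\,dB-cK'\,dW,\qquad f_t=Q\int\tilde c(t-\varepsilon\theta)(w_{t-\varepsilon\theta}-w_t)\,g(d\theta).$$

Let $\psi(t)=\int_0^t(c^2-1)=O(\varepsilon)$. Multiplying the state by $\exp(\psi K'Q)$ changes $A_t$ into $A_c+O(\varepsilon)$. Thus $A_t$ is exponentially stable, uniformly for small $\varepsilon$.

On a bounded interval $[0,t_1]$, let $a$ be the largest root mean square of $w$. Increments of $w$ over time $\delta$ have root mean square at most $C(\sqrt\delta+\delta a)$. That of $f$ is then at most $C(\sqrt\varepsilon+\varepsilon a)$, and stability gives $a\le C+C\varepsilon a$. Hence $E|w_t|^2\le C$ and $E|f_t|^2\le C\varepsilon$ for all $t$.

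The covariance $S=Eww^T$ satisfies

$$\dot S=A_tS+SA_t^T+\Sigma+c^2M'-c\big(K'E[fw^T]+E[wf^T]K'^T\big).\tag{19}$$

Since $A_tD'+D'A_t^T+\Sigma+c^2M'=-\dot\psi M'+O(\varepsilon^2)$, comparison with $D'-\psi M'$ gives $S=I+O(\sqrt\varepsilon)$ for large $t$. For $\delta=\varepsilon\theta$ with $\theta$ fixed, the equation for $w$ then gives, uniformly for large $t$,

$$E[(w_{t-\delta}-w_t)w_t^T]=-\int_{t-\delta}^t(A_r+\Sigma+c^2M)\,dr+o(\delta)=\delta A_c^T+o(\delta).$$

The left side is $O(\delta)$ for every $\delta$. By dominated convergence and (17), the last term of (19) is therefore $-\varepsilon\tau c^2(A_cM+MA_c^T)+o(\varepsilon)$.

Write $S=D'+(\varepsilon\tau-\psi)M'+S_1$. Substitution in (19) gives

$$\dot S_1=A_tS_1+S_1A_t^T-(\psi+\varepsilon\tau\dot\psi)(A_cM+MA_c^T)-2(\varepsilon\tau-\psi)\dot\psi M^2+o(\varepsilon).$$

Each of $\psi$, $\varepsilon\dot\psi$ and $\psi\dot\psi$ has a primitive of size $O(\varepsilon^2)$. Integration by parts in the variation-of-constants formula gives $S_1=o(\varepsilon)$ for large $t$.

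The average distortion is thus at most $d-\varepsilon\eta\operatorname{tr}\Theta D_1+o(\varepsilon)$. The conditional mean is at least as accurate as $\check x$, so the code is admissible for small $\varepsilon$. The time averages of $\tilde c^2$ and $\tilde c^2\psi$ are $1$ and $-\varepsilon\beta$. The power is therefore

$$\operatorname{tr}D'^{-1}M'+\varepsilon(\tau+\beta)\operatorname{tr}M^2+o(\varepsilon)=\mathcal P_0+\varepsilon\Lambda+\varepsilon\eta\operatorname{tr}\Sigma D_1+o(\varepsilon),$$

where we used $\operatorname{tr}D'^{-1}M'=\Phi(D')+O(\varepsilon^2)$. Letting $\eta\downarrow0$ finishes the proof. ∎

**Remark 1.** The two terms in (9) come from $B$ and $W$, respectively. The first pays for the late arrival of new source increments. The second pays for the late correction of channel noise that the decoder has already absorbed.

**Corollary 1.** *Consider $dx_p=(Ax_p+B_pu_c)dt+U\,dB$ with $x_p(0)=0$, $\Sigma\succ0$, $(A,B_p)$ stabilizable and $(A,C_p)$ detectable. The encoder observes $x_p$. The input $u_c$ is $\mathcal Y_t$-progressive and must keep $x_p$ bounded in mean square. The cost is the upper time average of $E[|C_px_p|^2+\rho|u_c|^2]$, with $\rho>0$. Let $X$ be the stabilizing solution of*

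$$A^TX+XA+C_p^TC_p=\rho K_c^TK_c,\qquad K_c=B_p^TX/\rho .$$

*For $J>\operatorname{tr}X\Sigma$, put $\Theta=\rho K_c^TK_c$ and $d=J-\operatorname{tr}X\Sigma$. Under Assumption 1 and either (i) or (ii), the least power for cost at most $J$ is $\mathcal P_0+\varepsilon\Lambda+o(\varepsilon)$.*

*Proof.* The difference $x_p-x$ is $\mathcal Y_t$-adapted, so $x_p$ has estimation error $\tilde x$. By completion of squares, the cost is $\operatorname{tr}X\Sigma$ plus the upper time average of

$$\rho E|u_c+K_cx_p|^2\ge E\,\tilde x^T\Theta\tilde x .$$

Equality holds for $u_c=-K_cE[x_p|\mathcal Y_t]$. Since $A-B_pK_c$ is Hurwitz, this input keeps $x_p$ bounded in mean square whenever $\tilde x$ is, and $(A,\Theta)$ is detectable. Apply Theorem 1. ∎

For a scalar plant with pole $p\ge0$, noise intensity $\sigma^2$ and target estimation variance $D$, the result reads

$$\mathcal P_\varepsilon^*=\mathcal P_0+\varepsilon\big[2\tau\mathcal P_0(\mathcal P_0-p)+\beta\mathcal P_0^2\big]+o(\varepsilon),\qquad\mathcal P_0=2p+\sigma^2/D .$$

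This separates the stabilization power $2p$, the power spent on accuracy, and the power lost to the channel dynamics.

We now turn to the tracking index of [1]. The plant is $\dot x_p=A_px_p+B_pu_c$, $y=C_px_p$, with $x_p(0)=0$. It is stabilizable and detectable, and may be unstable and NMP. It has an integrator for each output, meaning that $A_p\Pi=0$ and $C_p\Pi=I$ for some matrix $\Pi$.

The encoder observes the reference $r=UB$, where $U=\operatorname{diag}(\sigma_1,\dots,\sigma_n)\succ0$. Unlike in [1], a decoder precedes the plant. Thus $u_c$ is any $\mathcal Y_t$-progressive input that keeps $x_p-\Pi r$ bounded in mean square. For $\rho>0$, let

$$J=\limsup_{T\to\infty}\frac1T\int_0^TE\big[|r-y|^2+\rho|u_c|^2\big]dt .$$

Let $J^*$ be its infimum at power at most $\mathcal P$, and let $J_0$ be its infimum when the controller sees $r$ directly.

**Theorem 2.** *Fix the channel, with $\varepsilon=1$ and $G/\|G\|_\infty$ satisfying Assumption 1. Suppose that either $\omega_0=0$ and $m\ge n$, or $\omega_0>0$ and $m=n=1$. Then (1) holds as $\mathcal P\to0$.*

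*Proof.* Let $X$ and $K_c$ be the Riccati solution and gain for $(A_p,B_p,C_p)$. Multiplying the Riccati equation by $\Pi^T$ and $\Pi$ gives $\rho\,\Pi^TK_c^TK_c\Pi=I$. The state $x_p-\Pi r$ has estimation error $-\Pi\tilde r$, where $\tilde r=r-E[r|\mathcal Y_t]$. Completion of squares as in Corollary 1 gives

$$J^*=J_0+d^*,\qquad J_0=\operatorname{tr}(U\Pi^TX\Pi U),$$

where $d^*$ is the least average of $E|\tilde r|^2$ at power $\mathcal P$.

Normalize $\|G\|_\infty=1$ and take $A=0$, $\Theta=I$. The minimizer in Lemma 4 is $D=dU/\operatorname{tr}U$, and $M=U^2$. Brownian scaling gives the exact relation $\mathcal P^*_1(d)=\mathcal P^*_{1/d}(1)/d$. By Theorem 1, as $d\to\infty$,

$$\mathcal P_1^*(d)=(\operatorname{tr}U)^2\Big[\frac1d+\frac{(2\tau+\beta)\operatorname{tr}U^2}{d^2}\Big]+o(d^{-2}).$$

Inverting this nonincreasing function and restoring $\|G\|_\infty$ gives (1). ∎

**Remark 2.** For a scalar reference, an NMP zero of the plant contributes $2\sigma^2\operatorname{Re}z/|z|^2$ to the classical tracking limit [2]. In the reference term of [1], channel zeros enter with the same weight. Theorem 2 shows that on a low-pass channel at low power, a channel zero contributes $4\sigma^2\operatorname{Re}z/|z|^2$. No causal code removes this term.

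**Remark 3.** For $G=(1+s/h)/(1+s/f)$ with $h>f>0$, we have $\tau=1/f-1/h$. By [11], the feedback capacity $C_{\rm fb}$ solves $2C_{\rm fb}=\mathcal P\,G(C_{\rm fb})^2$. The information-rate bound $d^*\ge\sigma^2/(2C_{\rm fb})$ therefore gives $\sigma^2/\mathcal P+\tau\sigma^2+o(1)$. The true second term is $2\tau\sigma^2$.

## IV. Illustrative Examples

Take a scalar reference with $\sigma=1$. The plant affects only $J_0$.

The channel simulated in [1] has $F=3/(s+3)$, $H=4/(s+4)$ and $\gamma=0.8$. Here $\omega_0=0$ and $\tau=1/12$, so

$$J^*-J_0=0.64/\mathcal P+1/6+o(1).$$

Multiplying $F$ by $(2-s)/(2+s)$ leaves its gain unchanged but raises the second term to $13/6$. A transport delay $T_d$ adds a further $2T_d$.

For the resonant channel $G=1/(s^2+s+1)$, we have $\omega_0=1/\sqrt2$, $\|G\|_\infty^2=4/3$, $\tau=2$ and $\beta=1/3$. Hence

$$J^*-J_0=3/(4\mathcal P)+13/3+o(1),$$

and the code (18) uses a carrier at the resonance.

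The factor two can be checked in closed form for $G=1/(1+\tau s)$. The code $u=a(r-\check r)$, $d\check r=dY$ has stationary error $d=1/a+\tau$ and power $\mathcal P=a+\tau a^2$. Therefore

$$d-\frac1{\mathcal P}=\tau+\frac{\tau}{1+\tau a}\to2\tau\qquad(a\to0),$$

in agreement with Theorem 2.

## V. Conclusions

For ACGN feedback channels with a single peak, the leading cost of limited bandwidth has been determined over all causal encoders and decoders. The result covers low-pass channels with enough identical subchannels, and band-pass channels with a scalar source and one subchannel. Delay, NMP zeros and the gain at all frequencies enter through the group delay at the peak, with one additional phase term when a carrier is needed.

The results are asymptotic, and no rate is proved for the remainder. The case $m<\operatorname{rank}M$ remains open, although the low-pass lower bound applies to it. Multivariable band-pass channels, channels with several peaks, and noisy feedback are also open.
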